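# How Many Vectors Does a Shift-Symmetric Semidefinite Relaxation of Linear Equations mod p Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson, Engebretsen, and Håstad approximate systems of equations $x_i-x_{i'}=c \bmod p$ by a semidefinite program in which each variable is a constellation of $p$ vectors. We study what can be achieved with $d$ vectors, for odd primes $p$, by relaxations that use one fixed shift-symmetric constellation and one concave term for each pair of variables. We prove that the integrality gap is $\Omega(p/\sqrt{d\log 2d})$. This is unconditional when each added constraint involves a bounded number of variables. It holds for arbitrary efficiently solvable constraints if the Unique Games Conjecture is true and $\mathbf P\ne\mathbf{NP}$. We also construct relaxations with gap $O(p/\sqrt d)$ for $d\le\log^2p$. Thus the ratio $O(p/\log p)$ can be reached with $O(\log^2p)$ vectors and, under the above conditions, requires $\Omega(\log^2p/\log\log p)$. For equations with arbitrary coefficients, every relaxation of this kind with fewer than $\sqrt{p-1}$ vectors has gap at least $p$.

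## 1 Introduction

A Boolean variable can be represented in a semidefinite program by a single vector, as in the Max Cut algorithm of Goemans and Williamson [6]. For a variable with $p$ values one usually spends $p$ vectors. Since this choice determines the order of the matrix that must be kept positive semidefinite, it is natural to ask how the quality of the relaxation depends on it.

Andersson, Engebretsen, and Håstad [1] introduced constellations of vectors to treat linear equations mod $p$ with two unknowns. In their encoding, adding a constant to a variable permutes its vectors. With $p$ vectors per variable they obtained the ratio $(1-10^{-8})p$ for equations $x_i-x_{i'}=c$, and with $p(p-1)$ vectors they obtained $p-\Theta(p^{-12})$ for general equations. The best ratio is now known to be $\Theta(p/\log p)$ in both cases, assuming the Unique Games Conjecture and $\mathbf P\neq\mathbf{NP}$ [9, 10]. The algorithm attaining it also uses $p$ vectors per variable.

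In this paper we determine, up to a factor $O(\sqrt{\log 2d})$, what the method of [1] can achieve for equations $x_i-x_{i'}=c$ with $d$ vectors per variable. We allow any fixed constellation on which addition of constants acts linearly, and any objective function that is a sum of concave terms, one for each pair of variables. Every such relaxation has gap $\Omega(p/\sqrt{d\log 2d})$, provided that its constraints, apart from semidefiniteness, involve boundedly many variables each. Under the two complexity assumptions above, it is enough that the relaxation can be solved efficiently.

On the positive side, we achieve $O(p/\min\{\sqrt d,\log p\})$. Hence $O(\log^2p)$ vectors give, up to a constant, the ratio previously obtained with $p$ vectors. General equations behave very differently: no relaxation in our class improves on the ratio $p$ unless $d\ge\sqrt{p-1}$.

Our main tool is a statement about trigonometric polynomials. If a nonnegative even function on $\mathbf Z_p$ has $d$ frequencies and mean $\delta\le1$, then it is nearly constant on $B-B$ for a set $B$ of density $\frac14(2d)^{-O(\delta d)}$. A relaxation with few vectors therefore either gives much credit to random assignments, or cannot tell exact solutions from solutions perturbed by elements of $B-B$. We show that the second defect, too, forces a large gap.

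## 2 Preliminaries

Throughout, $p$ is an odd prime and $\omega=e^{2\pi\sqrt{-1}/p}$. An instance of MAX E2-LIN MOD $p$ is a weighted system of equations $x_i-bx_{i'}=c$ with $i\ne i'$ and $b\in\mathbf Z_p^*$. Its optimum is the largest total weight of simultaneously satisfiable equations. Equations with $b=1$ are *difference equations*.

Expectations and norms of functions on finite sets refer to the uniform distribution, and $\hat F(k)=\mathrm E_a[F(a)\omega^{-ka}]$. The letter $K$ denotes a subset of $\mathbf Z_p^*$ with $K=-K$. A function $F$ *has frequencies in* $K$ if $\hat F$ vanishes outside $K\cup\{0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Definition 1.** A *constellation of size $d$* is a family of real matrices $U(a)$, $a\in\mathbf Z_p$, with $d$ rows, such that $U(a)=T^aU(0)$ for a real $d\times d$ matrix $T$ with $T^p=I$. Its *frequency set* $K$ consists of the $k\ne0$ for which $\omega^k$ is an eigenvalue of $T$.

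The rows of $U(a)$ are the vectors that encode the value $a$. Note that $|K|\le d$. An assignment $x$ has the Gram matrix $M(x)$ with blocks $M_{ii'}(x)=U(x_i)U(x_{i'})^{\mathsf T}$.

**Definition 2.** A *relaxation of size $d$* consists of a constellation of size $d$, the same for all instances mod $p$, and for each instance a program

$$\text{maximize }\sum_{i<i'}\tau_{ii'}(M_{ii},M_{ii'},M_{i'i'})\quad\text{subject to }M\in\mathcal C. \tag{1}$$

Here $\mathcal C$ is a convex set of positive semidefinite matrices containing every $M(x)$. Each $\tau_{ii'}$ is concave, and its value at $M(x)$ is at least the weight of the equations between $x_i$ and $x_{i'}$ that $x$ satisfies. The *gap* is the supremum, over all instances, of the value of (1) divided by the optimum.

**Definition 3.** A relaxation is *local* if, for some constant $\ell$, the set $\mathcal C$ contains every positive semidefinite matrix whose restriction to any $\ell$ variables is a convex combination of restrictions of matrices $M(x)$. It is *efficient* if its value can be approximated within a factor 2 in polynomial time, with $p$ regarded as a constant.

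*Remark 1.* Both orthogonal programs of [1] are local and efficient relaxations, of sizes $p$ and $p(p-1)$. The complex relaxation of Goemans and Williamson [7] for $p=3$ has size 2. Concave terms allow a program to maximize the expected satisfied weight over auxiliary distributions on $(x_i,x_{i'})$ that agree with the three blocks.

The next lemma describes what a relaxation can see. Let $K_b=\{k\in K:bk\in K\}$, where $K$ is the frequency set.

**Lemma 1.** *Let $x_{i'}$ be uniform and let $x_i=bx_{i'}+z$, where $z$ is independent of $x_{i'}$ and has distribution $\theta$. Suppose that the distribution $\theta'$ satisfies $\mathrm E_{\theta'}[\omega^{kz}]=\mathrm E_\theta[\omega^{kz}]$ for all $k\in K_b$. Then, for every $c$, the value of $\tau_{ii'}$ at the expected blocks is at least $\theta'(c)$ times the weight of the equation $x_i-bx_{i'}=c$.*

*Proof.* Both variables are uniform, so the diagonal blocks do not depend on $\theta$. Diagonalizing $T$ gives $U(a)=\sum_{k\in K\cup\{0\}}\omega^{ka}U_k$. The remaining block is

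$$\sum_{k,k'}\mathrm E[\omega^{kz}]\,\mathrm E[\omega^{(bk+k')x_{i'}}]\,U_kU_{k'}^{\mathsf T}.$$

Only terms with $k'=-bk$ survive, and they have $k\in K_b\cup\{0\}$. Hence $\theta$ and $\theta'$ give the same blocks. Now apply Jensen's inequality under $\theta'$. □

### 2.1 Earlier work

Charikar, Makarychev, and Makarychev [3] gave nearly optimal algorithms for unique games, of which our problem is a special case. Kindler, Kolla, and Trevisan [10] proved that the standard program with one vector for each value has gap $O(p/\log p)$ for all two-variable constraints. The matching hardness result is due to Khot, Kindler, Mossel, and O'Donnell [9].

Bandeira, Chen, and Singer [2] write relaxations over groups in the Fourier basis and, for the circle, keep only the lowest frequencies. We will see that the analogous truncation over $\mathbf Z_p$ gains only a factor $O(\log 2d)$ over the trivial ratio. We know of no earlier trade-off between the gap and the number of vectors.

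A *unique game* is a distribution on constraints $(v,w,\pi)$, where $v\ne w$ are vertices and $\pi$ is a permutation of the label set $[R]$. A labeling $\Lambda$ satisfies the constraint if $\pi(\Lambda(w))=\Lambda(v)$. The Unique Games Conjecture [8] states that for each $\zeta>0$ there is an $R$ for which it is **NP**-hard to distinguish optimum at least $1-\zeta$ from optimum at most $\zeta$. A proof has recently been announced [14], but we keep the statement as an explicit hypothesis. For local relaxations we use the following theorem instead.

**Theorem 2** (Raghavendra and Steurer [16])**.** *For every $\zeta>0$ and $\ell\ge2$ there is a unique game with optimum at most $\zeta$, together with consistent distributions on the labelings of all sets of at most $\ell$ vertices, with the following properties. The matrix of probabilities $\Pr[\Lambda(v)=l,\Lambda(w)=l']$ is positive semidefinite, and a random constraint is satisfied with probability at least $1-\zeta$.*

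### 2.2 Our construction

Let $r\ge1$ satisfy $3^r\le p$, and put

$$F(a)=\Bigl|\frac1r\sum_{s=0}^{r-1}\omega^{3^sa}\Bigr|^2,\qquad K^{(r)}=\{3^s-3^t:0\le s,t<r,\ s\ne t\}.$$

The sums $\sum_s\eta_s3^s$ with $\eta_s\in\{-1,0,1\}$ are distinct mod $p$. In particular $|K^{(r)}|=r^2-r$. The function $F$ has frequencies in $K^{(r)}$, and it satisfies $F(0)=1$ and $\mathrm E[F]=1/r$. If $w_{ii'c}$ is the weight of the equation $x_i-x_{i'}=c$, our program is

$$\begin{array}{ll}
\text{maximize}&\sum_{i,i',c}w_{ii'c}\langle v^i_0,v^{i'}_c\rangle\\[2pt]
\text{subject to}&\langle v^i_j,v^i_{j'}\rangle=F(j-j'),\\[2pt]
&\langle v^i_j,v^{i'}_{j+c}\rangle=\langle v^i_0,v^{i'}_c\rangle\ge0,
\end{array}\tag{2}$$

for all $i,i'$ and all $j,j',c\in\mathbf Z_p$. With the indicator of zero in place of $F$, this would be the orthogonal porcupine program of [1].

**Lemma 3.** *Program (2) is a local and efficient relaxation of size $r^2-r+1$ for difference equations.*

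*Proof.* The first constraint gives $\|\sum_j\omega^{kj}v^i_j\|^2=p^2\hat F(k)$, which is zero for $k\notin K^{(r)}\cup\{0\}$. Thus the $v^i_j$ are fixed linear combinations of $r^2-r+1$ vectors: $\sum_jv^i_j$, and the real and imaginary parts of $\sum_j\omega^{kj}v^i_j$ for one $k$ from each pair $\pm k\in K^{(r)}$. We take these as the unknowns. A cyclic shift of $j$ acts on them linearly.

Since $\hat F\ge0$, there are vectors $e_a$ with $\langle e_a,e_{a'}\rangle=F(a-a')$. An assignment is encoded by $v^i_j=e_{j+x_i}$. This is feasible, and the term of an equation becomes $F(x_i-x_{i'}-c)$, which is nonnegative and equals 1 if the equation holds. All constraints are linear in the inner products and involve at most two variables. □

## 3 Our algorithm

As in [1] we round with one random vector, but we replace the maximum by exponential weights. The analysis follows the outline of [10]: condition on two favorable values and bound the total weight of their competitors. Let $\lambda^2=r/40000$.

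**Algorithm 1.** Solve (2) and draw a standard Gaussian vector $g$. Independently for each $i$, choose $j$ with probability proportional to $\exp(\lambda\langle v^i_j,g\rangle)$ and set $x_i=-j$.

The first lemma uses the Riesz product argument of Rudin [17].

**Lemma 4.** *If $G\ge0$ has frequencies in $K^{(r)}$ and $\mathrm E[G]\le1/r$, then $\mathrm E[\exp(2\lambda^2G)]\le2$.*

*Proof.* For $\varepsilon\in\{-1,1\}^r$ define

$$R_\varepsilon(a)=\prod_s\Bigl(1+\varepsilon_s\cos\frac{2\pi3^sa}p\Bigr),\qquad G_\varepsilon(a)=\sum_{s\ne t}\varepsilon_s\varepsilon_t\,\hat G(3^s-3^t)\,\omega^{(3^s-3^t)a}.$$

The function $R_\varepsilon$ is nonnegative, has mean 1, and has coefficient $\varepsilon_s\varepsilon_t/4$ at $3^s-3^t$. Hence $G-\mathrm E[G]=4R_\varepsilon*G_\varepsilon$, and $\|G-\mathrm E[G]\|_n\le4\|G_\varepsilon\|_n$ for every integer $n\ge2$.

For fixed $a$, $G_\varepsilon(a)$ is a real quadratic polynomial in $\varepsilon$ with second moment at most $2\|G\|_2^2$. By Bonami's inequality [13, Chapter 9], its $n$th norm is at most $(n-1)\sqrt2\,\|G\|_2$. Averaging $n$th powers over $\varepsilon$, we get $\|G\|_n\le6n\|G\|_2$.

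Hölder's inequality $\|G\|_2^3\le\|G\|_1\|G\|_4^2$ now gives $\|G\|_2\le576/r$. So $\|G\|_n\le3456n/r$ for all $n\ge1$, and

$$\mathrm E[\exp(2\lambda^2G)]\le\sum_{n\ge0}\Bigl(\frac{3456e}{20000}\Bigr)^n<2.\qquad\square$$

**Lemma 5.** *Algorithm 1 satisfies the equation $x_i-x_{i'}=c$ with probability at least $\exp(\lambda^2\langle v^i_0,v^{i'}_c\rangle)/4p$.*

*Proof.* The function $G(a)=\langle v^i_0,v^{i'}_a\rangle$ is nonnegative and has frequencies in $K^{(r)}$. Its mean is the inner product of the barycenters of the two families of vectors. Both have squared length $1/r$, so Lemma 4 applies to $G$ as well as to $F$.

Let $Y_j=\exp(\lambda\langle v^i_j,g\rangle-\lambda^2/2)$ and $Z=\frac1p\sum_jY_j$, and define $Y'_j$ and $Z'$ similarly for $i'$. The equation is satisfied with probability

$$\frac1{p^2}\sum_j\mathrm E\Bigl[\frac{Y_jY'_{j+c}}{ZZ'}\Bigr]=\frac{e^{\lambda^2G(c)}}{p^2}\sum_j\mathrm E^{(j)}\Bigl[\frac1{ZZ'}\Bigr], \tag{3}$$

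where under $\mathrm E^{(j)}$ the mean of $g$ is moved to $\lambda(v^i_j+v^{i'}_{j+c})$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\mathrm E^{(j)}[Z]=\frac1p\sum_l\exp\bigl(\lambda^2F(l-j)+\lambda^2G(j+c-l)\bigr)\le2.$$

The same bound holds for $Z'$. Since $1/ZZ'$ is a convex function of $(Z,Z')$, each expectation on the right of (3) is at least $1/4$. □

**Theorem 6.** *For every odd prime $p$ and every $d\ge1$, there is a local and efficient relaxation of size at most $d$ for difference equations with gap $O(p/\min\{\sqrt d,\ln p\})$. Algorithm 1 attains this ratio in expectation.*

*Proof.* Take $r=\lfloor\min\{\sqrt d,\log_3p\}\rfloor$. By Lemma 5 and $e^t\ge t$, the expected satisfied weight is at least $\lambda^2/4p$ times the value of (2). □

## 4 Negative results

We first prove the statement about polynomials. From it we obtain a noise distribution that a relaxation cannot distinguish from one with a large atom at zero. We then use this noise in a long code test.

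### 4.1 Nonnegative polynomials with few frequencies

The closest precedent we know for the next lemma is due to Crowston, Gutin, Jones, Kim, and Ruzsa [4]. Their result implies that the $d$ frequencies of a nonnegative function on $\mathbf Z_2^n$ with mean $\delta$ span a space of dimension $O(\delta d\log2d)$, provided that every coefficient has size $\Omega(1/d)$. We need arbitrary coefficients, and $\mathbf Z_p$ has no subspaces to work with, so our proof is different. It uses random Gaussian tilts, as in Eldan's measure decompositions [5]. It also uses the principle behind lower bounds for quantum random access codes [12]: a $d\times d$ density matrix cannot depend strongly on each of many more than $\log d$ independent inputs.

We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$ for the trace and Frobenius norms, and we need two matrix inequalities.

- If $A,A'$ are positive semidefinite, then $\|A^{1/2}-A'^{1/2}\|_{\rm F}^2\le\|A-A'\|_{\rm tr}$ (Powers and Størmer [15]).
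- If $Z_1,\dots,Z_N$ are independent symmetric $d\times d$ matrices with mean zero and operator norm at most 2, then $\Pr[\lambda_{\max}(\sum_jZ_j)\ge t]\le de^{-t^2/32N}$ (the matrix Hoeffding inequality [18, Theorem 1.3]).

**Lemma 7.** *There is a universal constant $C$ with the following property. Let $F\colon\mathbf Z_p\to[0,\infty)$ be even, with mean $\delta\le1$ and with frequencies in $K$, where $|K|\le d$. Then there is a set $B$ with*

$$|B|\ge\tfrac p4\exp(-C\delta d\ln2d)$$

*such that $|F(a-a')-F(0)|\le1/2$ for all $a,a'\in B$.*

*Proof.* We may assume that $\delta>0$ and $|K|=d\ge2$. The coefficients $\hat F(k)$ are real and at most $\delta$ in absolute value. Let $y_a\in\mathbf R^d$ have, for each pair $\pm k\in K$, the two coordinates

$$\sqrt{2|\hat F(k)|}\,\bigl(\cos(2\pi ka/p),\ \sin(2\pi ka/p)\bigr).$$

Let $J$ be the diagonal $\pm1$ matrix carrying the sign of $\hat F(k)$ in both coordinates. Then $\sum_ay_a=0$, $\|y_a\|^2\le d$, and

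$$\langle y_a,Jy_{a'}\rangle=F(a-a')-\delta\ge-\delta, \tag{4}$$

$$|F(a-a')-F(0)|\le\tfrac12\|y_a-y_{a'}\|^2. \tag{5}$$

For $g\in\mathbf R^d$, let $\alpha_g$ be the distribution on $\mathbf Z_p$ proportional to $\exp\langle g,y_a\rangle$. Let $h(g)$ and $\Sigma(g)$ be the mean and the covariance matrix of $y_a$ under $\alpha_g$. The map $h$ is smooth with bounded derivatives, and its Jacobian is $\Sigma$. Put

$$N=\lceil512\ln(192d^2)\rceil,\qquad\sigma^2=2304\,\delta d,$$

and let $g=g_1+\dots+g_N$, where the $g_j$ are independent centered Gaussian vectors with covariance $\sigma^2I$. Define

$$S=\mathrm E[\Sigma(g)],\qquad \bar h(u)=\mathrm E[h(g)\mid g_1=u],\qquad\bar\Sigma(u)=\mathrm E[\Sigma(g)\mid g_1=u].$$

We have $y_{a+1}=Qy_a$ for an orthogonal matrix $Q$ with the distinct eigenvalues $\omega^k$, $k\in K$. Also $h(Qg)=Qh(g)$ and $\Sigma(Qg)=Q\Sigma(g)Q^{\mathsf T}$. Since $Q$ fixes no nonzero vector, $\mathrm E[h(g)]=0$. Since $S$ and $J$ commute with $Q$, they are polynomials in $Q$, and so $JSJ=S$.

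We claim that $V=\operatorname{tr}S$ is at most $1/24$. Suppose that $V>1/24$.

We first show that $\Delta=\mathrm E\|\bar\Sigma(g_1)-S\|_{\rm tr}$ is small. Let $W(u)$ be the matrix sign of $\bar\Sigma(u)-S$, and let $Z_j=W(g_j)-\mathrm E[W(g_j)]$. Conditioning on $g_j$ gives $\mathrm E[\operatorname{tr}(\Sigma(g)Z_j)]=\Delta$. Therefore

$$N\Delta\le\mathrm E\Bigl[\operatorname{tr}\Sigma(g)\cdot\lambda_{\max}\Bigl(\sum_jZ_j\Bigr)\Bigr]\le\frac{NV}4+2Nd\cdot de^{-N/512}.$$

Here we used $\operatorname{tr}\Sigma(g)\le d$ and the matrix Hoeffding inequality with $t=N/4$. By the choice of $N$, we get $\Delta\le V/4+1/96\le V/2$.

For $s\in[-1,1]$, let $u,u'$ be jointly Gaussian copies of $g_1$ with cross-covariance $s\sigma^2I$, and put

$$\psi(s)=\mathrm E\langle\bar h(u),J\bar h(Ju')\rangle.$$

Gaussian integration by parts gives, for $|s|<1$,

$$\psi'(s)=\sigma^2\,\mathrm E[\operatorname{tr}(AA')],\qquad A=\bar\Sigma(u),\quad A'=J\bar\Sigma(Ju')J.$$

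Both $A$ and $A'$ have expected trace $V$. As $JSJ=S$, we also have $\mathrm E\|A-A'\|_{\rm tr}\le2\Delta\le V$. The Powers–Størmer inequality then yields $\mathrm E[\operatorname{tr}(A^{1/2}A'^{1/2})]\ge V/2$. Since

$$\operatorname{tr}(AA')=\|A^{1/2}A'^{1/2}\|_{\rm F}^2\ge\frac1d\bigl(\operatorname{tr}(A^{1/2}A'^{1/2})\bigr)^2,$$

it follows that $\psi'(s)\ge\sigma^2V^2/4d>\delta$. But $\psi(0)=0$, so $\psi(-1)<-\delta$. This contradicts (4), because $\bar h$ takes values in the convex hull of the $y_a$. The claim is proved.

It remains to extract $B$. By Jensen's inequality, the relative entropy $H(g)=\sum_a\alpha_g(a)\ln(p\,\alpha_g(a))$ satisfies

$$0\le H(g)=\langle g,h(g)\rangle-\ln\mathrm E_a\bigl[e^{\langle g,y_a\rangle}\bigr]\le\langle g,h(g)\rangle.$$

Integration by parts gives $\mathrm E\langle g,h(g)\rangle=N\sigma^2V$. By Markov's inequality, some $g$ has both $H(g)\le N\sigma^2/8$ and $\operatorname{tr}\Sigma(g)\le1/8$. Let $B=\{a:\|y_a-h(g)\|\le1/2\}$. Then $\alpha_g(B)\ge1/2$, and hence

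$$H(g)\ge\tfrac12\ln(p/|B|)-\ln2.$$

This is the required bound on $|B|$, and (5) gives the bound on $F$. □

**Definition 4.** Let $q$ be a positive even integer. The set $K$ is *$q$-flat* if the following holds for every even $F\ge0$ with frequencies in $K$, $F(0)=1$, and $\mathrm E[F]\le1/q$: there is a set $B$ with $|B|\ge e^{-q}p$ such that $F\ge1/2$ on $B-B$.

**Corollary 8.** *If $|K|\le d$, then $K$ is $q$-flat for some $q=O(\min\{\sqrt{d\ln2d},\ln p\})$. If $K\subseteq\{\pm1,\dots,\pm d\}$, then $K$ is $q$-flat for some $q=O(\ln2d)$.*

*Proof.* By Lemma 7, it suffices that $q\ge\ln4+Cd\ln(2d)/q$. If $q\ge\ln p$, we can take $B=\{0\}$. For the last statement, note that $|F(a)-1|\le4\pi d^2|a|/p$ for every integer $a$, and take $B=\{0,\dots,\lfloor p/8\pi d^2\rfloor\}$. □

### 4.2 The noise distribution

Fix a positive even integer $q$, and let $\rho=1/(100q)$.

**Definition 5.** Draw a set $B$ from some distribution on the subsets of $\mathbf Z_p$ of size at least $e^{-q}p$. Let $\beta$ be the distribution of the difference of two independent uniform elements of $B$. A distribution $\mu$ is *admissible* if, for some such $\beta$, it samples from $\beta$ with probability $\rho$ and uniformly otherwise.

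**Lemma 9.** *If $K$ is $q$-flat, there are a nonuniform admissible distribution $\mu$ and a distribution $\nu$ such that $\nu(0)\ge\rho/4$ and $\mathrm E_\mu[\omega^{kz}]=\mathrm E_\nu[\omega^{kz}]$ for all $k\in K$.*

*Proof.* Consider the admissible distributions, and the even distributions $\nu$ with $\nu(0)\ge\rho/2$. Their Fourier coefficients on $K$ form two compact convex subsets of $\mathbf R^K$. Suppose that these are disjoint. Then some real even $F$ with frequencies in $K$ has $\mathrm E_\mu[F]<\mathrm E_\nu[F]$ for all such $\mu$ and $\nu$.

Add a constant so that $\min F=0$. Let $\nu$ put mass $\rho/2$ at zero and the rest on a pair $\pm a$ of zeros of $F$. Then $0\le\mathrm E_\mu[F]<\rho F(0)/2$ for every admissible $\mu$, and we may scale so that $F(0)=1$. The uniform distribution is admissible, so $\mathrm E[F]<1/q$. Flatness now provides a set $B$ whose admissible distribution has $\mathrm E_\mu[F]\ge\rho/2$, a contradiction.

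Thus some $\mu$ and $\nu$ agree on $K$. If $\mu$ is uniform, average both of them with the nonuniform admissible distribution given by $B=\mathbf Z_p^*$. □

Let $X$ be a finite set and let $L=\lceil\log_2p\rceil$. For $\xi\in\mathbf Z_p^X$, the *degree* $|\xi|$ is the number of nonzero coordinates. For a real function $\varphi$ on $\mathbf Z_p^X$, define

$$\operatorname{Inf}_l(\varphi)=\sum_{\xi_l\ne0,\ |\xi|\le L}|\hat\varphi(\xi)|^2,\qquad\operatorname{St}_\mu(\varphi)=\mathrm E[\varphi(u)\varphi(u+z)],$$

where $u$ is uniform and $z$ has independent coordinates with distribution $\mu$. Call $\varphi$ *balanced* if $\varphi\ge0$ and $\mathrm E_t[\varphi(u+t\mathbf 1)]=1$ for every $u$. A balanced function has $\|\varphi\|_2^2\le p$.

The analysis in [9] bounds the stability by a constant when $\rho=O(1/\ln p)$. The next lemma replaces $\ln p$ by $q$, however large $p$ is.

**Lemma 10.** *There is an $\eta>0$, depending only on $p$ and $q$, such that $\operatorname{St}_\mu(\varphi)\le4$ for every admissible $\mu$ and every balanced $\varphi$ with all influences at most $\eta$.*

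*Proof.* Let $\beta_k=\mathrm E_B\bigl|\mathrm E_{t\in B}[\omega^{kt}]\bigr|^2\in[0,1]$. Then

$$\operatorname{St}_\mu(\varphi)=\sum_{j\ge0}\rho^jW_j,\qquad W_j=\sum_{|\xi|=j}|\hat\varphi(\xi)|^2\prod_{l:\,\xi_l\ne0}\beta_{\xi_l}. \tag{6}$$

We have $W_0=1$, and the terms with $j>L$ sum to at most $2^{-L}p\le1$.

Fix $1\le j\le L$. Color the coordinates independently and uniformly with $j$ colors, and let $\mathbf 1_s$ be the indicator vector of color $s$. Draw $B_1,\dots,B_j$ independently from the distribution defining $\mu$. Let $P$ be the part of the function

$$u\mapsto\mathrm E_{t\in B_1\times\dots\times B_j}\Bigl[\varphi\Bigl(u+\sum_st_s\mathbf 1_s\Bigr)\Bigr]$$

that consists of the characters with exactly one nonzero coordinate of each color. A character of degree $j$ has this property with probability $j!/j^j\ge e^{-j}$. Hence

$$W_j\le e^j\,\mathrm E\bigl[\|P\|_2^2\bigr]. \tag{7}$$

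Now fix the colors and the sets, and define

$$D(u)=\Bigl(\mathrm E_{t\in\mathbf Z_p^j}\Bigl|P\Bigl(u-\sum_st_s\mathbf 1_s\Bigr)\Bigr|^q\Bigr)^{1/q}.$$

The set $B_1\times\dots\times B_j$ has density at least $e^{-qj}$, so

$$\|P\|_2^2=\mathrm E_u\Bigl[\varphi(u)\,\mathrm E_{t\in B_1\times\dots\times B_j}P\Bigl(u-\sum_st_s\mathbf 1_s\Bigr)\Bigr]\le e^j\,\mathrm E[\varphi D].$$

Since $D$ is invariant under adding multiples of $\mathbf 1$ and $\varphi$ is balanced, $\mathrm E[\varphi D]=\mathrm E[D]\le\|P\|_q$.

The function $P$ is real, has degree $j$, and satisfies $|\hat P|\le|\hat\varphi|$. For small enough $\eta$, Lemma 16 in Appendix A therefore gives

$$\|P\|_2^2\le e^j\bigl(q^{j/2}\|P\|_2+1\bigr).$$

Thus $\|P\|_2\le2e^jq^{j/2}$, and $W_j\le4(e^3q)^j$ by (7). The terms of (6) with $1\le j\le L$ sum to at most $4\sum_{j\ge1}(e^3/100)^j<2$. □

### 4.3 Equations with a fixed coefficient

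Fix a relaxation and a coefficient $b$ such that $K_b$ is $q$-flat. Take $\mu$ and $\nu$ from Lemma 9 applied to $K_b$. Since $p$ is prime and $\mu$ is not uniform, the translates of $\mu$ are distinct. Choose $0<\varepsilon\le1/(4p)$ so that any two of them have total variation distance more than $2\varepsilon$. Let $\tilde\mu$ be an admissible distribution with rational probabilities within distance $\varepsilon/4$ of $\mu$. Finally, choose $\zeta>0$ and an integer $m$ with

$$\zeta<\frac{\eta^2}{16Lp^3},\qquad2\zeta+\sqrt{p/m}\le\frac\varepsilon4.$$

We use the reduction of [9], with our noise and with $m$ copies of each label. Given a unique game, let $X=[R]\times[m]$, and let the permutations act on the first component. Each vertex $w$ gets two tables $f_w,f'_w\colon\mathbf Z_p^X\to\mathbf Z_p$, folded so that adding $t\mathbf 1$ to the argument adds $t$ to the value. Each table has one variable for each coset of the multiples of $\mathbf 1$. At a fixed representative of the coset, $f_w$ equals its variable and $f'_w$ equals $b$ times its variable.

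To generate an equation, draw a constraint $(v,w,\pi)$, and independently a second constraint $(v,w',\pi')$ conditioned on the same $v$. Draw $u\in\mathbf Z_p^X$ uniformly and $z$ from $\tilde\mu^X$. The equation is

$$f_w((u+z)\circ\pi)-f'_{w'}(u\circ\pi')=0, \tag{8}$$

and its weight is its probability. It has the form $x_i-bx_{i'}=c$. Identical equations are merged.

**Lemma 11.** *If the game has optimum at most $\zeta$, then the system has optimum at most $5/p$.*

*Proof.* Fix the tables. Let $\varphi_w$ be $p$ times the indicator of $f_w=0$, and let $\Phi_v(u)=\mathrm E[\varphi_w(u\circ\pi)\mid v]$. Define $\Phi'_v$ in the same way from the tables $f'_w$. All these functions are balanced. By folding, and since the quadratic form (6) is positive semidefinite, the satisfied weight is

$$\frac1p\,\mathrm E[\Phi_v(u+z)\Phi'_v(u)]\le\frac1{2p}\,\mathrm E_v\bigl[\operatorname{St}_{\tilde\mu}(\Phi_v)+\operatorname{St}_{\tilde\mu}(\Phi'_v)\bigr].$$

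Suppose that it exceeds $5/p$. Then, say, $\mathrm E_v[\operatorname{St}_{\tilde\mu}(\Phi_v)]>5$. The stability never exceeds $p$, so by Lemma 10 a fraction at least $1/p$ of the $v$ have a coordinate $l_v$ with $\operatorname{Inf}_{l_v}(\Phi_v)>\eta$. For such $v$, convexity shows that $\operatorname{Inf}_{\pi^{-1}(l_v)}(\varphi_w)\ge\eta/2$ with probability at least $\eta/2p$. Each $\varphi_w$ has at most $2Lp/\eta$ coordinates with influence at least $\eta/2$.

Let every vertex $v$ toss a fair coin and choose either $l_v$ or a random one of these coordinates of $\varphi_v$. Its label is the first component of the chosen coordinate, or arbitrary if there is none. The expected weight of satisfied constraints is at least $\eta^2/(16Lp^3)>\zeta$, a contradiction. □

**Lemma 12.** *The relaxation has value at least $\rho/16$ on the system in each of the following cases.*

*(a) The game has optimum at least $1-\zeta$.*

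*(b) The relaxation is local with parameter $\ell\ge3$, and the game is the one from Theorem 2.*

*Proof.* In case (a) let $\Lambda$ be an optimal labeling. In case (b) draw $\Lambda$ from the local distribution on the vertices under consideration. Draw $j\in[m]$ and $t\in\mathbf Z_p$ uniformly, and set

$$f_w(u)=f'_w(u)=u_{\Lambda(w),j}+t.$$

Let $M$ have the blocks $\mathrm E[U(x_i)U(x_{i'})^{\mathsf T}]$. In case (a), $M\in\mathcal C$ by convexity. In case (b), take vectors $n_{w,l}$ whose inner products are the pair probabilities. For fixed $j$ and $t$, represent a variable of the vertex $w$ by the rows of $\sum_lU(a_l)\otimes n_{w,l}^{\mathsf T}$, where $a_l$ is its value when $\Lambda(w)=l$. Then $M$ is the average of the resulting Gram matrices, so it is positive semidefinite. By locality, $M\in\mathcal C$. In both cases every term of the objective function is nonnegative at $M$, by concavity.

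Call an equation *good* if the distribution of the left-hand side of (8), over $\Lambda$, $j$, and $t$, is within distance $\varepsilon$ of $\mu$. When $\Lambda$ satisfies both constraints, this side equals $z_{\Lambda(v),j}$. As $j$ varies, we then get the empirical distribution of $m$ independent samples from $\tilde\mu$, whose expected distance from $\tilde\mu$ is at most $\sqrt{p/m}$. For a random equation, the expected distance from $\mu$ is thus at most $2\zeta+\sqrt{p/m}+\varepsilon/4\le\varepsilon/2$. Hence the good equations have total weight at least $1/2$. By the choice of $\varepsilon$, each pair of variables carries at most one of them.

Let $x_i-bx_{i'}=c$ be good, and let $\theta$ be the distribution of $x_i-bx_{i'}$. Because of the shift $t$, the variable $x_{i'}$ is uniform and independent of this difference. Write $\mu_c$ and $\nu_c$ for the translates of $\mu$ and $\nu$ by $c$. Since $\mu\ge1/(2p)\ge2\varepsilon$ everywhere, we can write $\theta=\frac12\mu_c+\frac12\theta_1$ for some distribution $\theta_1$. Apply Lemma 1 with $\theta'=\frac12\nu_c+\frac12\theta_1$. It shows that $\tau_{ii'}$ is at least $\nu(0)/2\ge\rho/8$ times the weight of the equation. Summing over the good equations completes the proof. □

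**Lemma 13.** *Suppose that $K_b$ is $q$-flat. Assume either that the relaxation is local, or that it is efficient, the Unique Games Conjecture holds, and $\mathbf P\ne\mathbf{NP}$. Then its gap on equations $x_i-bx_{i'}=c$ is at least $p/(16000q)$.*

*Proof.* In the local case we may assume $\ell\ge3$. Lemmas 11 and 12(b) then give an instance with ratio at least $\rho p/80$.

In the efficient case, let $\Gamma$ be the gap. Games with optimum at most $\zeta$ lead to value at most $5\Gamma/p$, and games with optimum at least $1-\zeta$ lead to value at least $\rho/16$. The reduction takes polynomial time, since $p$, $m$, and $R$ are constants. If $\Gamma<\rho p/160$, an approximation of the value within a factor 2 would distinguish the two cases. □

Lemma 13 with $b=1$ and Corollary 8 now give our main theorem.

**Theorem 14.** *Let $p$ be an odd prime, and consider a relaxation of size $d$ for difference equations, in the sense of Definition 2. Assume either that it is local, or that it is efficient, the Unique Games Conjecture holds, and $\mathbf P\ne\mathbf{NP}$. Then its gap is*

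$$\Omega\Bigl(\frac p{\min\{\sqrt{d\ln2d},\ \ln p\}}\Bigr).$$

*In particular, gap $O(p/\ln p)$ requires $d=\Omega(\ln^2p/\ln\ln p)$. If the frequency set is contained in $\{\pm1,\dots,\pm d\}$, the gap is $\Omega(p/\ln2d)$.*

### 4.4 General equations

When all coefficients are allowed, we can choose the one for which the relaxation sees the least.

**Theorem 15.** *Let $p$ be an odd prime, and consider a relaxation of size $d$ for* MAX E2-LIN MOD $p$*, in the sense of Definition 2. If $d<\sqrt{p-1}$, its gap is at least $p$, with no further assumptions. If $d\ge\sqrt{p-1}$, then under the assumptions of Theorem 14 its gap is $\Omega(p/\sqrt{d'\ln2d'})$, where $d'=d^2/(p-1)$.*

*Proof.* Since $\sum_{b\ne0}|K_b|=|K|^2\le d^2$, some $b$ has $|K_b|\le d^2/(p-1)$. The second statement follows from Corollary 8 and Lemma 13.

If $d<\sqrt{p-1}$, this set $K_b$ is empty. Take two groups of $n$ variables. For each $x_i$ in the first group and each $x_{i'}$ in the second, include one equation $x_i-bx_{i'}=c_{ii'}$ of weight 1, with independent uniform right-hand sides. By Hoeffding's inequality and a union bound over the $p^{2n}$ assignments, some such system has optimum at most $(1/p+o(1))n^2$ as $n\to\infty$.

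Let $M$ be the average of $M(x)$ over all assignments. Apply Lemma 1 with $\theta$ uniform and $\theta'$ concentrated at $c_{ii'}$. Each of the $n^2$ corresponding terms is at least 1 at $M$, and all other terms are nonnegative. □

*Remark 2.* The threshold $\sqrt p$ is correct for efficient relaxations, up to logarithmic factors. Choose $H\subseteq\mathbf Z_p^*$ of size $O(\sqrt p)$ such that every $b$ has an $h$ with $h,bh\in H$. Two geometric progressions suffice. By random sampling, choose a multiset $A\subseteq\mathbf Z_p^*$ of size $O(\ln^3p)$ with $|\mathrm E_{k\in A}[\omega^{ka}]|\le1/\ln p$ for all $a\ne0$. Let $U(a)$ be the column of the cosines and sines of $2\pi ka/p$ for $k\in HA$. The expression

$$\frac1{\ln p}+\mathrm E_{k\in A}\Bigl[\cos\frac{2\pi hk(x_i-bx_{i'}-c)}p\Bigr]$$

is affine in $M_{ii'}$, and it exceeds the indicator of the equation by between 0 and $2/\ln p$.

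Take the program of [10], with the added requirement that the inner products $P_{ii'}(a,a')$ of each pair of variables sum to 1. Let $\mathcal C$ be the image of its feasible region under $M_{ii'}=\sum_{a,a'}P_{ii'}(a,a')U(a)U(a')^{\mathsf T}$. The optimum is always at least $1/p$ of the total weight, so this relaxation of size $O(\sqrt p\ln^3p)$ has gap $O(p/\ln p)$. Unlike (2), it needs a larger program to describe its constraints.

## 5 Conclusions

For difference equations, the best local relaxation of size $d\le\ln^2p$ has gap between $\Omega(p/\sqrt{d\ln2d})$ and $O(p/\sqrt d)$. Under the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$, the same is true of the best efficient relaxation. For general equations, the constellation must have at least $\sqrt{p-1}$ vectors before the gap drops below $p$. The two cases that were treated separately in [1] therefore have the same order of approximability, but need constellations of very different sizes.

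We have not closed the factor $\sqrt{\ln2d}$ between Theorems 6 and 14. Our lower bounds also rely on the shift symmetry in Definition 1, and on the use of the same constellation for all variables and instances. The trade-off without these restrictions remains open.

## A A moment bound for polynomials with small influences

Let $P$ be a real function of degree $j\le L$ on $\mathbf Z_p^X$ with $\|P\|_2^2\le p$. Expand $P$ using, in each coordinate, a real orthonormal basis containing the constant function. Replacing the nonconstant basis functions by independent standard Gaussians gives a polynomial $\tilde P$ with $\|\tilde P\|_2=\|P\|_2$. We use three known facts, whose constants do not depend on $X$.

- Hypercontractivity on product spaces bounds $\|P\|_{2q}$ by a constant $C_1(p,q,L)$ [13, Chapter 10].
- Gaussian hypercontractivity gives $\|\tilde P\|_q\le(q-1)^{j/2}\|\tilde P\|_2$ [13, Chapter 11].
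- If all influences of $P$ are at most $\eta$ and $\Psi$ has a bounded third derivative, the invariance principle [11] gives $|\mathrm E[\Psi(P)]-\mathrm E[\Psi(\tilde P)]|\le C_2(p,L,\Psi)\sqrt\eta$.

**Lemma 16.** *For every $p$, $L$, and even $q\ge2$ there is an $\eta>0$ such that every $P$ as above with all influences at most $\eta$ satisfies*

$$\|P\|_q\le q^{j/2}\|P\|_2+1.$$

*Proof.* Choose $t_0$ with $C_1^{2q}/t_0^q\le1/2$. Let $\Psi$ be smooth and compactly supported, with $0\le\Psi(t)\le t^q$ everywhere and $\Psi(t)=t^q$ for $|t|\le t_0$. The first fact gives $\mathrm E[P^q]\le\mathrm E[\Psi(P)]+1/2$. Choose $\eta$ with $C_2\sqrt\eta\le1/2$. The other two facts then give

$$\mathrm E[P^q]\le\mathrm E[\tilde P^q]+1\le\bigl(q^{j/2}\|P\|_2\bigr)^q+1,$$

and the lemma follows on taking $q$th roots. □
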